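# Approximating Polynomial Programs at About $\sqrt n$ per Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing an arbitrary polynomial of fixed degree $d$ in $n$ variables over a polytope given by $m$ linear inequalities. Quality is measured against the range of the polynomial on the polytope. We give a deterministic polynomial-time algorithm with ratio $O(n^{d/2-1/4}\log^{(d-1)/2}m)$. The best earlier ratio we know of is $O(n^{3d/2-1})$.

The algorithm also applies to packing polytopes presented only by a linear optimization oracle. In that model we show, with no complexity assumption, that the coefficient $1/2$ in the exponent is optimal: for every $\varepsilon>0$ and every sufficiently large $d$, polynomially many queries cannot achieve ratio $n^{(1/2-\varepsilon)d}$.

## 1 Introduction

How well can one maximize a polynomial subject to linear constraints in polynomial time?

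Rogaway [15] gave evidence that no constant factor is achievable. Bellare and Rogaway [3] measured error against the range of the objective and strengthened this conclusion, also obtaining a hardness result for quadratic objectives. These theorems leave open what *can* be achieved.

Positive results depend heavily on the shape of the feasible region. For degree $d$ over the ball or the cube, the best known ratio is $n^{d/2-1}$ up to logarithmic factors [7, 8, 11, 17]. Polynomial improvements are known for special objectives, such as $2\to q$ norms [9].

For a general polytope, the standard method replaces the region by an inscribed ellipsoid. This loses a further factor of $n$ *for each degree*. It gives ratio $O(n^2)$ for quadratic programming (Vavasis [18]) and $O(n^{3d/2-1})$ for degree $d$ (He, Li and Zhang [8]).

Here we show that almost all of this further loss is avoidable. For every fixed $d$, and with no assumption on the signs of the coefficients or the shape of the polytope, we achieve ratio
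$$O\big(n^{d/2-1/4}\log^{(d-1)/2}m\big).$$
For cubics the exponent falls from $7/2$ to $5/4$, and for quartics from $5$ to $7/4$. Up to logarithms, arbitrary linear constraints cost only $n^{3/4}$ more than the best known ratio for the cube, whatever the degree. Moreover, $n$ counts only the variables that occur in the objective.

The same algorithm works for packing polytopes accessed through a linear optimization oracle. For these we prove a lower bound of $n^{(1/2-o(1))d}$, where $o(1)$ tends to zero as $d$ grows. Thus $\sqrt n$ per degree is the correct rate in that model. We do not prove a matching bound for explicitly listed inequalities. There, a rate below $1/2$ would improve on what is known even for the cube.

The algorithm begins with a standard relaxation [12, 13, 16], which supplies formal moments of a nearly optimal solution. Reweighting these moments by products of constraints yields genuine feasible points. Around each such point we explore a symmetric subset of the polytope, using the rounding method of Nemirovski, Roos and Terlaky [14]. The new step is to show that if these explorations find no long vector in some Euclidean norm, then *all the moment tensors are small in that norm*. We choose the norm by a determinant iteration from optimal design [10], so that the vectors found are isotropic. Those vectors then detect the objective.

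Reweighting is an established rounding device [2]. For centrally symmetric polytopes, our moment bound is close to the classical multiplicativity of 2-summing norms. Asymmetry is handled by moving the center after every reweighting.

The lower bound hides one distant vertex from the oracle, in the tradition of [1, 5]. Its objective extends the chain of Fourier matrices used by Bohnenblust and Hille [4]. Our version retains its cancellation when any subset of its arguments is fixed.

## 2 Framework for Polynomial Programs and Their Approximation

### 2.1 The Measure of Quality

Let $P\subseteq\mathbf R^N$ be a nonempty bounded rational polytope, and let $f$ be a polynomial with rational coefficients. Write $f^*$ and $f_*$ for the maximum and minimum of $f$ on $P$. We use the measure of [3, 18].

**Definition 2.1** *A point $\tilde x\in P$ is a $\rho$-approximation if*
$$f(\tilde x)-f_*\ \ge\ (f^*-f_*)/\rho .$$

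When $f\ge0$ on $P$, this implies the multiplicative guarantee $f(\tilde x)\ge f^*/\rho$ of [15].

### 2.2 Access to the Feasible Region

An *explicit* polytope is given as $\{x:s_1(x)\ge0,\ldots,s_m(x)\ge0\}$ for rational affine functions $s_i$.

A *packing* polytope is one contained in $\mathbf R_{\ge0}^N$ such that $x\in P$ and $0\le x'\le x$ imply $x'\in P$. It is presented by a bound on the encoding length of its vertices, together with an oracle that returns a maximizing vertex for any rational linear function. It may have exponentially many facets. For such a polytope we put $m=N$ and $s_i(x)=x_i$.

In both cases we call the $s_i$ *slacks* and write $s_i(x)=s_i(0)+a_i\cdot x$. In both cases linear optimization and separation take polynomial time [6].

The degree $d$ is fixed throughout, and constants may depend on it. We write "poly" for a polynomial in the input length and put $\kappa=\lceil\log_2 2m\rceil$.

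## 3 Preliminaries

### 3.1 Two Optimization Problems

DEGREE-$d$ POLYNOMIAL PROGRAMMING
*Instance:* An explicit polytope $P\subseteq\mathbf R^N$ and a polynomial $f$ of degree at most $d$ in $x_1,\ldots,x_n$, where $n\le N$.
*Utility of solutions:* A point $x\in P$ has utility $f(x)$.

DEGREE-$d$ POLYNOMIAL PROGRAMMING – ORACLE CASE
*Instance:* The same, except that $P$ is a packing polytope presented by an oracle.
*Utility of solutions:* As above.

We may assume that $P$ is full-dimensional. In the explicit case, pass to coordinates on its affine hull, chosen so that $f$ still depends on at most $n$ of them, and discard constant slacks. In the oracle case, delete the coordinates that vanish on $P$. The $a_i$ then span $\mathbf R^N$.

We may also assume that $f$ is nonconstant. Fix a rational point $o$ such that $P$ contains a cube of radius $2^{-\mathrm{poly}}$ centered at $o$.

### 3.2 Properties of Slacks and Moments

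**Proposition 3.1**

*(a) If $c\in P$ and $|a_i\cdot u|\le s_i(c)$ for all $i$, then we can compute $p,p'\in P$ with $u=p-p'$.*

*(b) If $\psi$ is affine and $|\psi|\le1$ on $P$, then $\psi=\psi'-\psi''$, where $\psi'$ and $\psi''$ are nonnegative combinations of $1,s_1,\ldots,s_m$ and are at most $3$ on $P$.*

**Proof:** In the explicit case take $p=c+u$ and $p'=c$. For (b), take $\psi'=1+\psi$ and $\psi''=1$, and apply Farkas' lemma.

In the packing case take $p$ and $p'$ to be the positive and negative parts of $u$. For (b), separate the positive and negative coefficients of $\psi$, including the constant term, whose absolute value is at most $1$. Setting coordinates to zero preserves feasibility, so each of the two linear parts is at most $2$ on $P$. ■

By a *product* we mean a product of slacks, with repetition allowed. The empty product is $1$, and $|\pi|$ denotes the number of factors of $\pi$.

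**Proposition 3.2** *In polynomial time we can compute a linear functional $\mathcal L$ on polynomials of degree at most $2d$, with $\mathcal L(1)=1$, satisfying the following.*

*(R1) $\mathcal L(g^2)\ge0$ whenever $\deg g\le d$.*

*(R2) For each product $\pi$ with $|\pi|<2d$, we have $\mathcal L(\pi)\ge0$, and there is a computable point $c_\pi\in P$ such that $\mathcal L(\pi g)=\mathcal L(\pi)\,g(c_\pi)$ for every affine $g$.*

*(R3) $\mathcal L(f)\ge(f^*+f_*)/2$.*

**Proof:** Condition (R2) says that $(\mathcal L(\pi),\mathcal L(\pi x))$ lies in the cone over $\{1\}\times P$. Thus (R1) and (R2) define a convex set of polynomial dimension, with a polynomial-time separation procedure. It contains evaluation at each point of $P$.

The set has radius at most $2^{\mathrm{poly}}$. Indeed, the products span the polynomials, and $0\le\mathcal L(\pi s_i)\le\mathcal L(\pi)\max_Ps_i$. It also contains a ball of radius $2^{-\mathrm{poly}}$, centered at the functional that averages over a small cube about $o$.

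Finally, $f^*-f_*\ge2^{-\mathrm{poly}}$, since $f$ is nonconstant on a rational grid in that cube. The ellipsoid method [6] therefore finds a feasible $\mathcal L$ satisfying (R3). ■

### 3.3 Two Rounding Tools

The first tool is a case of the theorem of [14]. We include a deterministic proof.

**Proposition 3.3** *Let $G\ne0$ be a rational positive semidefinite matrix, and let the rational vectors $b_1,\ldots,b_m$ span $\mathbf R^N$. In polynomial time we can find $u$ with $|b_i\cdot u|\le1$ for all $i$, for which there exist $q_i\ge0$ satisfying*
$$G\preceq\sum_iq_ib_ib_i^T,\qquad \sum_iq_i\le16\kappa\,u^TGu .$$

**Proof:** By semidefinite duality, the least possible value of $\sum_iq_i$ subject to the first inequality is
$$\sigma=\max\{\operatorname{tr}(GX):X\succeq0,\ b_i^TXb_i\le1\text{ for all }i\}.$$
Compute rational vectors $w_l$ such that $X=\sum_lw_lw_l^T$ is feasible and $\tau=\operatorname{tr}(GX)\ge\sigma/2$.

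Let $w=\sum_l\pm w_l$, with independent uniform signs. Then $\mathbf E(b_i\cdot w)^{2\kappa}\le(2\kappa)^\kappa$, so
$$\frac{w^TGw}{\tau}-\sum_i\left(\frac{(b_i\cdot w)^2}{4\kappa}\right)^{\kappa}$$
has expectation at least $1-m2^{-\kappa}\ge1/2$. Its conditional expectations are computable, since the moments of a sum of independent variables follow from the binomial theorem. We can therefore fix the signs to make it at least $1/2$.

Put $t=\max_i|b_i\cdot w|$ and $\theta=t^2/(4\kappa)$. Then $w^TGw\ge\tau(1/2+\theta^\kappa)\ge\tau\theta/2$. The vector $u=w/t$ satisfies $u^TGu\ge\tau/(8\kappa)\ge\sigma/(16\kappa)$. ■

For $u\in\mathbf R^N$, let $\bar u$ consist of its first $n$ coordinates. Put $y=y(x)=\overline{x-o}$ and expand
$$f(x)=f(o)+\sum_{j=1}^dT_j(y,\ldots,y),$$
where $T_j$ is a symmetric $j$-linear form on $\mathbf R^n$.

**Proposition 3.4** *Let $o\in S\subseteq P$. Suppose that $|f(x)-f(o)|\le\omega$ whenever $x$ is an average of $d$ points of $S$, with repetition allowed. Then*
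$$|T_j(y(p_1),\ldots,y(p_j))|\le C_d\,\omega$$
*for all $j\le d$ and $p_1,\ldots,p_j\in S$, where $C_d$ depends only on $d$.*

**Proof:** Consider $f(o+\sum_lt_l(p_l-o))-f(o)$ as a polynomial in $t$. Its absolute value is at most $\omega$ on the grid $\{t\in\frac1d\mathbf Z_{\ge0}^j:\sum_lt_l\le1\}$. A polynomial of degree at most $d$ is determined by its values on this grid, so every coefficient is $O(\omega)$. The coefficient of $t_1\cdots t_j$ is $j!\,T_j(y(p_1),\ldots,y(p_j))$. ■

## 4 The Approximability of Polynomial Programming

**Theorem 1.** *For every fixed $d\ge2$, there is a deterministic polynomial-time algorithm that finds an*
$$O\big(n^{1/4}(n\log 2m)^{(d-1)/2}\big)\text{-approximation}$$
*for* DEGREE-$d$ POLYNOMIAL PROGRAMMING. *The same holds in the* ORACLE CASE, *where $m=N$.*

**Proof:** Compute $\mathcal L$ and the points $c_\pi$ of Proposition 3.2. For each product $\pi$ with $|\pi|<2d$, put
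$$b_i^\pi=\frac{2a_i}{s_i(c_\pi)+s_i(o)} .$$
The denominators are positive because $o$ is interior. Proposition 3.1(a), applied at $(c_\pi+o)/2$, shows that any $u$ with $|b_i^\pi\cdot u|\le1$ for all $i$ is a difference of two feasible points.

**Step 1: Choosing a norm.** We maintain a finite set $S\subseteq P$ containing $o$, and a probability distribution $\mathcal D$ on vectors of the form $y(p)-y(p')$ with $p,p'\in S$. Define
$$\Gamma=\mathbf E_{z\sim\mathcal D}\,zz^T,\qquad \|v\|^2=v^T\Gamma^{-1}v .$$
Initially, $\mathcal D$ is uniform on small multiples of the $n$ coordinate vectors, obtained from the cube about $o$.

In each round we do the following for every $\pi$ with $|\pi|<2d$. Apply Proposition 3.3 to the vectors $b_i^\pi$ and the quadratic form $u\mapsto\|\bar u\|^2$, obtaining $u_\pi$. To control encoding lengths, round $u_\pi/2$ to a fixed grid of mesh $2^{-\mathrm{poly}}$. The mesh is chosen so that the result $w_\pi$ still satisfies $|b_i^\pi\cdot w_\pi|\le1$, and $\|\bar w_\pi-\bar u_\pi/2\|\le1$.

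If $\|\bar w_\pi\|^2\le8n$ for every $\pi$, stop. Otherwise, choose a violating vector $z=\bar w_\pi$ and add to $S$ two feasible points whose difference is $w_\pi$. Give $z$ probability $\alpha=1/(2n)$ in $\mathcal D$, scaling the old probabilities by $1-\alpha$. This multiplies $\det\Gamma$ by
$$(1-\alpha)^{n-1}\big(1-\alpha+\alpha\|z\|^2\big)\ \ge\ 2 .$$

The determinant starts at $2^{-\mathrm{poly}}$, and $\operatorname{tr}\Gamma\le\operatorname{diam}(P)^2$ throughout. Hence there are polynomially many rounds. All eigenvalues of $\Gamma$ stay between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, which justifies using a single mesh.

At termination, $\|\bar u_\pi\|\le2(\sqrt{8n}+1)\le8\sqrt n$. Put $\gamma=64\sqrt{\kappa n}$. Proposition 3.3 gives, for each $\pi$, weights $q_i^\pi\ge0$ such that
$$\|\bar u\|^2\le\sum_iq_i^\pi\,(b_i^\pi\cdot u)^2\quad\text{for all }u\in\mathbf R^N,\qquad\sum_iq_i^\pi\le\frac{\gamma^2}4 .\tag{1}$$

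For the analysis, use coordinates on $\mathbf R^n$ that are orthonormal for the final norm, so that $\mathbf E\,zz^T=I$. Give tensor powers of $\mathbf R^n$ the corresponding Euclidean norm, and apply $\mathcal L$ to tensors entry by entry.

**Step 2: Bounding the moments.** We claim that, whenever $|\pi|+j\le2d$,
$$\big\|\mathcal L(\pi\,y^{\otimes j})\big\|\ \le\ \gamma^j\,\mathcal L(\pi).\tag{2}$$
We use induction on $j$, simultaneously for all $\pi$. For $j=0$ the claim says that $\mathcal L(\pi)\ge0$. This follows from (R2), including when $|\pi|=2d$, by taking $g$ to be the last factor.

Let $j\ge1$ and write $Y=y^{\otimes(j-1)}$. For each entry $Y_\nu$, apply (1) to the vector $u=\mathcal L(\pi\,Y_\nu\,(x-o))$. Summing over $\nu$ gives
$$\big\|\mathcal L(\pi\,y^{\otimes j})\big\|^2\le\sum_iq_i^\pi\,\big\|\mathcal L\big(\pi\,(b_i^\pi\cdot(x-o))\,Y\big)\big\|^2 .\tag{3}$$
Now $a_i\cdot(x-o)=s_i(x)-s_i(o)$. The induction hypothesis for the two products $\pi s_i$ and $\pi$, followed by (R2), gives
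$$\begin{aligned}
\big\|\mathcal L\big(\pi\,(a_i\cdot(x-o))\,Y\big)\big\|
&\le\gamma^{j-1}\big(\mathcal L(\pi s_i)+s_i(o)\,\mathcal L(\pi)\big)\\
&=\gamma^{j-1}\,\mathcal L(\pi)\,\big(s_i(c_\pi)+s_i(o)\big).
\end{aligned}$$
Each norm on the right of (3) is therefore at most $2\gamma^{j-1}\mathcal L(\pi)$. Since $\sum_iq_i^\pi\le\gamma^2/4$, this proves (2).

**Step 3: Producing a solution.** For every $j\le d$ and all $z_2,\ldots,z_j$ in the support of $\mathcal D$, maximize and minimize the affine function
$$x\mapsto T_j(y(x),z_2,\ldots,z_j)$$
over $P$, and add the two optimizers to $S$. Then evaluate $f$ at every average of $d$ points of $S$, and output the best such point $\tilde x$. This takes polynomial time.

Put $\omega=f(\tilde x)-f_*$. All the values examined, including $f(o)$, lie in an interval of length $\omega$. Proposition 3.4 and multilinearity bound each of the affine functions above at its two optimizers. Hence, with $C=2^dC_d$,
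$$|T_j(y(x),z_2,\ldots,z_j)|\le C\omega\qquad\text{for all }x\in P.\tag{4}$$

**Step 4: Comparing with the relaxation.** Suppose that $\psi$ is affine and $|\psi|\le1$ on $P$. By (R2), $|\mathcal L(\pi\psi)|\le\mathcal L(\pi)$ for $\pi\in\{1,s_1,\ldots,s_m\}$. Proposition 3.1(b) then gives
$$\mathcal L(\psi^2)=\mathcal L(\psi'\psi)-\mathcal L(\psi''\psi)\le\mathcal L(\psi')+\mathcal L(\psi'')\le6 .\tag{5}$$

Fix $j$, and again write $Y=y^{\otimes(j-1)}$. Define the linear map $A$ by $\langle Av,z_2\otimes\cdots\otimes z_j\rangle=T_j(v,z_2,\ldots,z_j)$. For independent $z_2,\ldots,z_j\sim\mathcal D$, isotropy gives
$$\mathbf E\,T_j(y,z_2,\ldots,z_j)^2=\|Ay\|^2 .$$
By (4) and (5), it follows that $\mathcal L(\|Ay\|^2)\le6C^2\omega^2$.

By (R1), the pairing $(g,g')\mapsto\mathcal L(gg')$ is positive semidefinite on polynomials of degree at most $d$. Choose linear forms $e_1,\ldots,e_r$ in $y$, with $r\le n$, that are an orthonormal basis of all such forms modulo null forms. Null forms pair to zero with every polynomial of degree at most $d$.

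Modulo null forms, write $Ay=\sum_l\alpha_le_l$, where the $\alpha_l$ are tensors, and put $\beta_l=\mathcal L(e_lY)$. Then
$$\mathcal L\big(T_j(y,\ldots,y)\big)=\sum_l\langle\alpha_l,\beta_l\rangle,\qquad\sum_l\|\alpha_l\|^2\le6C^2\omega^2 .$$

Bessel's inequality says that $M=\sum_l\beta_l\beta_l^T$ satisfies $0\preceq M\preceq\mathcal L(YY^T)$. The last matrix has the same entries as $\mathcal L(y^{\otimes(2j-2)})$, so (2) bounds its Frobenius norm by $\gamma^{2j-2}$. Since $M$ has rank at most $n$,
$$\sum_l\|\beta_l\|^2=\operatorname{tr}M\le\sqrt n\,\|M\|_F\le\sqrt n\,\gamma^{2j-2}.$$
Cauchy–Schwarz now gives $\mathcal L(T_j(y,\ldots,y))\le\sqrt6\,C\omega\,n^{1/4}\gamma^{j-1}$.

Sum over $j$, and use (R3) together with $f(o)-f_*\le\omega$. We obtain
$$\frac{f^*-f_*}2\ \le\ \mathcal L(f)-f_*\ \le\ \big(1+\sqrt6\,C\,d\,n^{1/4}\gamma^{d-1}\big)\,\big(f(\tilde x)-f_*\big),$$
which is the stated guarantee. ■

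## 5 The Complexity of the Oracle Case

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $d_0$ such that the following holds for each fixed $d\ge d_0$. No algorithm making polynomially many oracle queries finds an $n^{(1/2-\varepsilon)d}$-approximation, with probability at least $1/2$, on every instance of* DEGREE-$d$ POLYNOMIAL PROGRAMMING – ORACLE CASE. *This remains true with unlimited computation between queries, with $N=n$, and with $f\ge0$ and $f_*=0$.*

**Proof:** We construct a form that is small on a fixed packing polytope $K$, but large at many points outside it. We then hide one of those points from the oracle.

**Step 1: A graph on the arguments.** Fix an integer $\ell\ge8/\varepsilon$, and put $h=\ell^4$ and $D=\ell^h$. Let $I=\mathbf Z_\ell^h$, so that $|I|=D$. Two distinct elements of $I$ are adjacent if they differ by $0$ or $\pm1$ in every coordinate.

Given $F\subseteq I$ and a coordinate $j$, divide $F$ into layers $F_t=\{i\in F:i_j=t\}$, for $t\in\mathbf Z_\ell$. Let $\mu_t$ be the size of a maximum matching between $F_t$ and $F_{t+1}$. We claim that, for every $F$, some coordinate $j$ satisfies
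$$\sum_t\mu_t\ \ge\ |F|-\frac{D}{2\ell}.\tag{6}$$

Let each $i\in F$ spread one unit of mass uniformly over the points $i+b$, where $b\in\{0,1\}^h$ and $b_j=0$. Let $g_j(w)$ be the total mass at $w$, and let $\mathbf e_j$ be the $j$th unit vector.

For each $w$, pair as much mass at $w$ as possible with mass at $w+\mathbf e_j$. Paired masses originate at adjacent elements in consecutive layers, so this gives a fractional matching between each two consecutive layers. By integrality of bipartite matching,
$$\sum_t\mu_t\ge\sum_w\min\{g_j(w),g_j(w+\mathbf e_j)\}=|F|-\tfrac12\sum_w|g_j(w+\mathbf e_j)-g_j(w)| .$$

Averaging over $\{0,1\}$ multiplies a nontrivial character of $\mathbf Z_\ell$ by a number of modulus at most $\lambda=\cos(\pi/\ell)$. Expand $\mathbf 1_F$ in characters, and let $r$ denote the number of coordinates in which a character is nontrivial. Parseval's identity gives
$$\sum_{j=1}^h\mathbf E_w|g_j(w+\mathbf e_j)-g_j(w)|^2\ \le\ 4\max_{r\ge1}r\lambda^{2(r-1)}\ \le\ \frac4{1-\lambda^2}\ \le\ \ell^2 .$$
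Some $j$ therefore has $\mathbf E_w|g_j(w+\mathbf e_j)-g_j(w)|\le\ell/\sqrt h=1/\ell$. This proves (6).

Fix a prime $p>D\,3^D$. Choose coefficients $c_{ii'}=-c_{i'i}\in\mathbf F_p$, equal to zero on nonadjacent pairs, with the following property. For all disjoint $A,A'\subseteq I$, the rank of $(c_{ii'})_{i\in A,\,i'\in A'}$ equals the size of a maximum matching between $A$ and $A'$.

Such a choice exists by the Schwartz–Zippel lemma. Each of the at most $3^D$ pairs requires one minor to be nonzero, and that minor is a nonzero polynomial of degree at most $D$ in the coefficients.

**Step 2: The objective.** Let $R$ be a large multiple of $\ell$. Put
$$V=\mathbf F_p^R\times\mathbf F_p^R,\qquad n=|V|=p^{2R},\qquad B=n^{1/\ell}.$$
Equip $V$ with the nondegenerate alternating form $[(q,a),(q',a')]=q\cdot a'-q'\cdot a$. Order $I$ arbitrarily, and for $v\in V^I$ let $\Phi(v)=\sum_{i<i'}c_{ii'}[v_i,v_{i'}]$.

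With $\zeta$ a primitive $p$th root of unity, define the following polynomial on $\mathbf R^V$:
$$f_1(x)=\frac1{p-1}\sum_{k\in\mathbf F_p^*}\ \sum_{v\in V^I}\zeta^{k\Phi(v)}\prod_{i\in I}x_{v_i}.$$
A tuple $v$ has weight $1$ if $\Phi(v)=0$ and weight $-1/(p-1)$ otherwise, so $f_1$ has rational coefficients.

For a symmetric $R\times R$ matrix $Z$ over $\mathbf F_p$, let $\Lambda_Z=\{(q,Zq):q\in\mathbf F_p^R\}$. This set has $\sqrt n$ elements, and the alternating form vanishes on it. Hence
$$f_1(\mathbf 1_{\Lambda_Z})=n^{D/2}.\tag{7}$$

Now consider the packing polytope
$$K=\Big\{B(x'+x''):\ x'\ge0,\ \ \sum_vx'_v\le1,\ \ x''\in[0,n^{-1/2}]^V\Big\}.$$
We claim that
$$|f_1(x)|\le(2B)^D\,n^{2D/\ell}\qquad\text{for all }x\in K.\tag{8}$$

Fix $k$ and expand multilinearly in $x'$ and $x''$. There are $2^D$ terms, each multiplied by $B^D$. In one such term, let $F$ be the set of positions receiving $x''$. Since $\sum_vx'_v\le1$, it suffices to bound the term with the labels $v_i$, $i\notin F$, fixed arbitrarily.

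Choose layers satisfying (6). Every edge within $F$ lies in one layer or joins consecutive layers. The remaining sum thus has the form
$$n^{-|F|/2}\operatorname{tr}\big(E_0U_0E_1U_1\cdots E_{\ell-1}U_{\ell-1}\big).$$
Here $E_t$ is a diagonal matrix indexed by $V^{F_t}$, with entries of modulus at most $1$. The $E_t$ absorb the factors $\sqrt n\,x''_{v_i}$, the edges within layers, and the edges involving fixed labels. The matrix $U_t$ contains the phases of the edges between $F_t$ and $F_{t+1}$.

By the choice of coefficients, $U_t$ is the character matrix of a bilinear form of rank $2R\mu_t$. Orthogonality of characters shows that its operator norm is $n^{(|F_t|+|F_{t+1}|-\mu_t)/2}$. The trace is taken in dimension $n^{|F_0|}\le n^{D/\ell}$. The term therefore has modulus at most
$$n^{-|F|/2}\cdot n^{D/\ell}\cdot n^{|F|-\frac12\sum_t\mu_t}\ \le\ n^{2D/\ell},$$
which proves (8).

Take $d_0=\lceil2D/\varepsilon\rceil$. For $d\ge d_0$, put $d'=2D\lfloor d/(2D)\rfloor$ and $f=f_1^{\,d'/D}$. Then $(1-\varepsilon)d<d'\le d$. The exponent $d'/D$ is even, so $f\ge0$ and $f(0)=0$. Once $B\ge2$, statements (7) and (8) give
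$$f(\mathbf 1_{\Lambda_Z})=n^{d'/2},\qquad\max_Kf\le n^{4d'/\ell}\le n^{\varepsilon d'/2}.\tag{9}$$
The ratio of these values is at least $n^{(1-\varepsilon)^2d/2}$, which exceeds $n^{(1/2-\varepsilon)d}$.

**Step 3: Hiding the optimum.** Choose $Z$ uniformly at random, and let
$$P_Z=\operatorname{conv}\big(K\cup\{x:0\le x\le\mathbf 1_{\Lambda_Z}\}\big).$$
This is a packing polytope. Its vertices have encoding length bounded by a polynomial in $n$, independently of $Z$.

We claim that, for every $g\in\mathbf R^V$ and every positive integer $r$,
$$\Pr_Z\Big[\max_{P_Z}g\cdot x>\max_Kg\cdot x\Big]\ \le\ p^{r^2}n^{-r/\ell}.\tag{10}$$
Both polytopes are packing polytopes, so we may replace $g$ by its positive part. If that is nonzero, normalize it so that $\|g\|_\infty+\|g\|_1/\sqrt n=1$. Then $\max_Kg\cdot x=B$, and the event in (10) is $X>B$, where $X=\sum_qg(q,Zq)$.

Condition on $Zq_1,\ldots,Zq_{r-1}$, and let $W$ be the span of $q_1,\ldots,q_{r-1}$. The vectors $q\in W$ contribute at most $p^{r-1}\|g\|_\infty$ to $X$.

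For $q\notin W$, the vector $Zq$ is uniform on an affine subspace of codimension $\dim W$. To see this, express the symmetric form $Z$ in a basis containing $q$ and a basis of $W$. These $q$ therefore contribute at most $p^{r-1}\|g\|_1/\sqrt n$ in expectation.

The conditional expectation of $X$ is thus at most $p^{r-1}$. Expanding $X^{r-1}$ as a sum over $q_1,\ldots,q_{r-1}$ gives $\mathbf EX^r\le p^{r-1}\mathbf EX^{r-1}$, and hence $\mathbf EX^r\le p^{r^2}$. Markov's inequality proves (10). Since $p$ is fixed and $r$ is arbitrary, the probability in (10) is $n^{-\omega(1)}$, uniformly in $g$.

Fix an oracle for $K$. Let the oracle for $P_Z$ return the same answer whenever the two maxima agree. This answer is a vertex of $P_Z$. Indeed, let $R$ be large enough that $2B\le\sqrt n$. If the nonzero linear function $g$ has no positive entry, the oracles can both return $0$. Otherwise, we also count equality $X=B$ as a bad event, which leaves the Markov bound unchanged. Outside that event, every maximizer over $P_Z$ lies in $K$, so the two maximizing faces coincide. On a bad event the oracle for $P_Z$ may return any maximizing vertex.

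Now fix the coins of an algorithm, and run it on $f$ with the oracle for $K$, stopping it at its polynomial query bound. This determines its queries and its output $\tilde x$, if any, independently of $Z$. By (10) and a union bound, its run on $P_Z$ is identical with probability $1-o(1)$.

If $\tilde x\in K$, then (9) shows that it is not an $n^{(1/2-\varepsilon)d}$-approximation on $P_Z$. If $\tilde x\notin K$, apply (10) to a linear function separating it from $K$. This shows that $\tilde x\in P_Z$ with probability $o(1)$.

Averaging over the coins, the algorithm succeeds on a random $P_Z$ with probability $o(1)$. For each sufficiently large $R$, there is therefore a fixed $Z$ on which its success probability is below $1/2$. ■
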